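# The Shape of Solution Sets of Non-monotone Variational Inequalities under Normal Mapping Conditions and Implications for Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far two existence theorems of Arefizadeh and Nedić can be strengthened for variational inequalities (VIs) with a polyhedral set and a real analytic mapping. Both theorems assume a norm coercive normal mapping and conclude that the solution set is nonempty and compact. Away from the zeros of the normal mapping, the first excludes stationary points of its squared norm, and the second requires a generalized Jacobian of maximal rank.

Under the first condition, we show that the solution sets are, up to homeomorphism, exactly the contractible finite simplicial complexes. Each such complex is a one-to-one affine image of the solution set of a linear complementarity problem satisfying the condition. No computable function of the number of vertices bounds the size needed for such a representation, even if polynomial mappings are allowed. Under the second condition, in dimension at least three, the solution set is a point or an arc. All of these shapes occur as Nash equilibrium sets of games in which each cost is polynomial and strongly convex in the player's own action.

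## 1 Introduction

In this paper, we ask which sets can be solution sets of non-monotone variational inequalities (VIs) whose solvability is established through the normal mapping. The answer gives the strongest topological conclusion available from this approach. It also identifies problems to which the approach cannot apply.

Continuing their work in [2], Arefizadeh and Nedić [1] obtained two existence theorems for VIs with a norm coercive normal mapping. One imposes a *stationarity condition*: every Clarke stationary point of the squared norm of this mapping is a zero. The other imposes the stronger *maximal rank condition* on the generalized Jacobian at points that are not zeros. The two theorems have the same conclusion, a nonempty compact solution set. Neither restricts the Jacobian at a solution, so both leave room for degenerate problems with many solutions.

Several results describe solution sets in other settings. A continuous monotone VI has a convex solution set [9], and connectedness results are available for P₀-functions and weakly univalent mappings [9, 11]. Global attractors of flows, which are closely related to the minimizers of coercive functions without other critical points, are characterized by cellularity [10]. That description does not account for analyticity or for the structure of a normal mapping. For finite games, universality theorems show that equilibrium sets can be very complicated [3, 7], but they impose no condition on a merit function away from the equilibria.

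We consider polyhedral sets and analytic mappings, a class that includes linear and polynomial complementarity problems and both examples in [1]. Our contributions are as follows.

1. In Sections 3.1–3.3, we classify the solution sets under the stationarity condition. Standard tools show that each is homeomorphic to a contractible finite complex (Theorem 3). Our main construction shows that every such complex occurs, already for a linear complementarity problem (LCP) whose matrix has a positive diagonal (Theorem 5).

2. In Section 3.4, we prove a lower bound for this construction. Consider polynomial VIs that satisfy the stationarity condition and whose solution set maps affinely and bijectively onto a given contractible complex. The size they require has no computable bound in terms of the number of vertices (Theorem 6).

3. In Section 3.5, we show that the maximal rank condition is far more restrictive. For a polyhedral set in dimension at least three and a continuously differentiable mapping, at most two solutions lie on the boundary. If the mapping is analytic, the solution set is a point or an arc (Theorem 7).

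4. In Section 4, we show that all of these shapes are attained by games with polynomial costs that are strongly convex in the players' own actions.

Writing piecewise affine equations as an LCP is classical [8]. The difficulty here is to do so without creating a stationary point anywhere in the enlarged space. The derivation of a size bound from an undecidable problem follows an idea of Nabutovsky [14].

Section 2 collects the tools, Section 3 treats VIs, Section 4 treats games, and Section 5 closes with the questions that remain.

## 2 Preliminaries

Throughout, $K\subseteq\mathbb R^m$ is nonempty, closed and convex, and $F$ is locally Lipschitz. Regularity of $F$ on $K$ always refers to an open set containing $K$. We write $K^\circ$, $\operatorname{bd}K$, $N_K(x)$ and $\Pi_K$ for the interior, boundary, normal cone and Euclidean projection. The all-ones vector is $\mathbf 1$, and $v^+=\max\{v,0\}$, $v^-=v^+-v$.

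**Definition 1.** The problem VI$(K,F)$ asks for $x\in K$ with $-F(x)\in N_K(x)$. Its solution set is SOL$(K,F)$, and its normal mapping is
$$\Phi(v)=F_K^{\rm nor}(v)=v-\Pi_K[v]+F(\Pi_K[v]).$$

An LCP is the case $K=\mathbb R^m_+$ with $F$ affine. Let $Z=\Phi^{-1}(0)$. The projection maps $Z$ homeomorphically onto SOL$(K,F)$, with inverse $x\mapsto x-F(x)$; see [9, Proposition 1.5.9].

The symbol $\partial$ denotes Clarke's generalized Jacobian or gradient. For continuously differentiable $F$, the chain rule [6] gives
$$\partial\Phi(v)\subseteq\{I-V+\nabla F(\Pi_K[v])V\mid V\in\partial\Pi_K[v]\}.\tag{1}$$

**Definition 2 (Stationarity and Maximal Rank Conditions).** The VI satisfies

- **condition (S)** if $\|\Phi(v)\|\to\infty$ as $\|v\|\to\infty$, and $J^\top\Phi(v)\ne0$ for all $v\notin Z$ and $J\in\partial\Phi(v)$;
- **condition (R)** if $\|\Phi(v)\|\to\infty$ as $\|v\|\to\infty$, and every $J\in\partial\Phi(v)$ is nonsingular for all $v\notin Z$.

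Clearly, (R) implies (S).

**Theorem 1 (Theorems 6 and 7 of [1]).** *Under (S), and hence under (R), the set* SOL$(K,F)$ *is nonempty and compact.*

By a *finite complex* we mean the union of the simplices of a finite geometric simplicial complex in a Euclidean space.

**Definition 3.** A VI *represents* a finite complex $P$ if some affine mapping sends SOL$(K,F)$ bijectively onto $P$.

When the solution set is compact, this bijection is a homeomorphism.

### 2.1 Descent Flows

The next two lemmas are versions of the usual deformation argument for Lipschitz functions [5].

**Lemma 1.** *Let $\mathcal D$ be a locally bounded set-valued mapping with closed graph on an open set $U\subseteq\mathbb R^n$. Assume that its values are nonempty convex subsets of $\mathbb R^n\setminus\{0\}$. Then there is a smooth vector field $\xi$ on $U$ such that*
$$\langle g,\xi(x)\rangle>1\qquad\text{for all }x\in U,\ g\in\mathcal D(x).$$
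*Every locally Lipschitz function $\theta$ with $\partial\theta\subseteq\mathcal D$ increases at rate at least one along the trajectories of $\xi$.*

*Proof.* At each point, strict separation gives a vector satisfying the inequality. By upper semicontinuity, the same vector works in a neighborhood. A smooth partition of unity combines these vectors into $\xi$. Along a trajectory, the derivative of $\theta$ is almost everywhere of the form $\langle g,\xi\rangle$ with $g\in\partial\theta$. ∎

**Lemma 2.** *Under (S), the solution set is connected. If it is homeomorphic to a finite complex, then it is contractible.*

*Proof.* Let $\theta=\|\Phi\|^2/2$. By the chain rule and (S), Lemma 1 applies to $\partial\theta$ on $\mathbb R^m\setminus Z$ and gives a field $\xi$.

Let $O\supseteq Z$ be open and let $B\supseteq Z$ be a closed ball. By coercivity, $\{\theta\le\varepsilon\}\subseteq O$ for some $\varepsilon>0$. Fix $a>\max\{\varepsilon,\max_B\theta\}$. Choose a smooth function $\chi\ge0$ with compact support in $\mathbb R^m\setminus Z$ that equals one on $\{\varepsilon\le\theta\le a\}$. The time-$a$ map of the flow of $-\chi\xi$ sends $B$ continuously into $O$ and fixes $Z$.

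Thus every neighborhood of the compact set $Z$ contains a connected set containing $Z$, so $Z$ is connected. If $Z$ is homeomorphic to a finite complex, it is a neighborhood retract, and we can choose $O$ to retract onto it. Then $Z$ is a retract of $B$, and is therefore contractible. ∎

### 2.2 Zero Sets of Analytic Mappings

**Theorem 2 (Łojasiewicz [12], Sullivan [17]).**

*(a) Every compact semianalytic set is homeomorphic to a finite complex.*

*(b) The link of every point of a real analytic set has even Euler characteristic.*

The Euler characteristic of a link is determined by local homology, so it can be computed in any triangulation.

**Lemma 3.** *Let $K$ be polyhedral and $F$ be real analytic on $K$. Assume that $Y=\{x\in K\mid F(x)=0\}$ is compact and contractible, and that $Y\cap\operatorname{bd}K$ is finite. Then $Y$ is a point, or is homeomorphic to a finite tree whose leaves correspond to points of $\operatorname{bd}K$.*

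*Proof.* Triangulate $Y$, and suppose that its dimension $d$ is at least two. The relative interior of each $(d-1)$-simplex contains a point of $K^\circ$, near which $Y$ is an analytic set. If this simplex lies in exactly $k$ simplices of dimension $d$, the link of the point is the join of a $(d-2)$-sphere with $k$ points. Its Euler characteristic is $1\pm(k-1)$, so $k$ is even by Theorem 2(b).

The sum of all $d$-simplices is therefore a nonzero cycle modulo two. It is not a boundary, which contradicts contractibility. Hence $Y$ is a point or a tree. The link of a leaf is a single point, so no leaf lies in $K^\circ$. ∎

## 3 Solution Sets of Non-Monotone Variational Inequalities

We first find the restriction that (S) places on the solution set, and then show that it is the only restriction on the homeomorphism type. After proving the size bound, we turn to (R).

### 3.1 Consequences of the Stationarity Condition

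**Theorem 3.** *Let $K$ be polyhedral, let $F$ be real analytic on $K$, and let (S) hold. Then* SOL$(K,F)$ *is homeomorphic to a contractible finite complex. If $K=\mathbb R^m$, the solution is unique.*

*Proof.* For a nonempty face $G$ of $K$, let $N_G$ be the normal cone of $K$ on the relative interior of $G$. The solution set is the finite union of the sets $\{x\in G\mid -F(x)\in N_G\}$, so it is semianalytic. Theorem 1, Theorem 2(a) and Lemma 2 give the first claim.

If $K=\mathbb R^m$, then Lemma 3 applies with $\operatorname{bd}K=\emptyset$. A finite tree with an edge has a leaf, so the solution set is a point. ∎

For the converse, we construct a piecewise affine function that vanishes exactly on a given complex. We then turn the formula for this function into an LCP.

### 3.2 Piecewise Affine Functions with a Prescribed Zero Set

Let $E\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$, and let $L\in\mathbb R^{p\times p}$ be strictly lower triangular. For $x\in\mathbb R^n$ and a perturbation $\eta\in\mathbb R^p$, the relations
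$$z=Ex+Lu+b+\eta,\qquad u=z^+\tag{2}$$
determine Lipschitz mappings $z(x,\eta)$ and $u(x,\eta)$, one row at a time.

A diagonal matrix $D$ is *compatible* with a vector $z$ if its diagonal entries lie in $[0,1]$, with $D_{kk}=1$ when $z_k>0$ and $D_{kk}=0$ when $z_k<0$. In this case, $Dz=z^+$.

**Definition 4 (Network Function, Formal Gradient).** A *network function* $f$ is an affine function of $(x,u(x,0))$, given together with its formula (2). Fix $\bar x$ and a matrix $D$ compatible with $z(\bar x,0)$. Replacing $u=z^+$ by $u=Dz$ turns $f$ into an affine function of $x$. Its gradient is a *formal gradient* of $f$ at $\bar x$.

Formal gradients are the vectors produced by automatic differentiation. They depend on the formula and need not belong to $\partial f$; see [4]. We must control all of them, since the generalized Jacobian of the LCP lets the entries of $D$ vary independently.

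Linear combinations of network functions are network functions, and their formal gradients combine linearly. Maxima and minima are formed by
$$\max\{f,h\}=f+(h-f)^+,\qquad \min\{f,h\}=f-(f-h)^+.$$
Consequently, a formal gradient of a finite maximum or minimum is a convex combination of formal gradients of the *active* terms, meaning those that attain it.

**Lemma 4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth, $B$ be a closed ball, and $\delta>0$. There is a network function $f$ such that $|f(x)-\varphi(x)|<\delta$ and $\|g-\nabla\varphi(x)\|<\delta$ for every $x\in B$ and every formal gradient $g$ of $f$ at $x$.*

*Proof.* Polynomials are dense in $C^1(B)$, and powers of linear forms span the polynomials. It therefore suffices to treat $\varphi(x)=\psi(\langle a,x\rangle)$ with $\psi$ a polynomial in one variable.

Write the piecewise affine interpolant of $\psi$ on a large interval as
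$$c+c's+\sum_kc_k(s-s_k)^+,$$
with distinct knots $s_k$. Its formal derivative at $s$ is the slope of the piece containing $s$, or, at a knot, a number between the two adjacent slopes. As the mesh tends to zero, the values and formal derivatives converge uniformly to $\psi$ and $\psi'$. ∎

We also use the h-cobordism theorem.

**Theorem 4 (Smale; Theorem 9.1 of [13]).** *Let $X$ be a compact smooth manifold of dimension at least six whose boundary is the disjoint union of closed manifolds $X_0$ and $X_1$. If $X$, $X_0$ and $X_1$ are simply connected and $H_*(X,X_0)=0$, then $X$ is diffeomorphic to $X_0\times[0,1]$, with $X_0$ corresponding to $X_0\times\{0\}$.*

**Lemma 5.** *Let $P\subset\mathbb R^n$ be a contractible finite complex, with $n\ge\max\{6,\dim P+3\}$. There are a coercive network function $f\ge0$ and a number $R>0$ such that:*

*(a) $f^{-1}(0)=P\subset\{x\mid\|x\|<R\}$;*

*(b) every formal gradient at a point outside $P$ is nonzero;*

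*(c) every formal gradient $g$ at a point $x$ with $\|x\|\ge R$ satisfies $\langle g,x\rangle>0$.*

*Proof.* We construct functions that work near $P$, at intermediate distances, and far away, and then take their maximum.

*Step 1: Near $P$.* Write each simplex $\sigma_j$ of $P$ as $\{x\mid \ell_{jk}(x)\le0\text{ for all }k\}$, using finitely many affine functions. Define
$$d_j=\max\{0,\max_k\ell_{jk}\},\qquad f_0=\min_jd_j.$$
Each $d_j$ is convex with compact zero set $\sigma_j$, and is thus coercive. Hence $f_0$ is coercive and vanishes exactly on $P$.

Let $\mathcal D(x)$ be the convex hull of the sets $\partial d_j(x)$ over the active indices $j$. This mapping is bounded and has closed graph. The set $\mathcal D(x)$ contains $\partial f_0(x)$ and all formal gradients of $f_0$ at $x$.

If a family of simplices has empty intersection, the maximum of the corresponding functions $d_j$ has a positive minimum. We can therefore choose $\varepsilon>0$ so that any family of the open convex sets $\{d_j<2\varepsilon\}$ has a common point exactly when the corresponding simplices do. By the nerve theorem, $W=\{f_0<2\varepsilon\}$ is homotopy equivalent to $P$, and so is contractible. Since $P$ has codimension at least three, general position shows that $U=W\setminus P$ is connected and simply connected.

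For $x\in U$, the active simplices have a common point $y$. Convexity gives
$$\langle g,x-y\rangle\ge f_0(x)>0\qquad\text{for all }g\in\mathcal D(x).$$
Thus Lemma 1 applies to $\mathcal D$ on $U$. Let $\xi$ be the resulting field.

*Step 2: A smooth neighborhood of $P$.* Mollify $f_0$ to obtain a smooth function $h$. For a sufficiently small mollification radius, we have $|h-f_0|<\varepsilon/2$ everywhere and
$$\langle\nabla h,\xi\rangle>0\quad\text{on }\{\varepsilon/2\le f_0\le3\varepsilon/2\}.$$
The second property holds because this set is compact, $\xi$ is continuous, and $\nabla h$ is an average of nearby gradients of $f_0$. Therefore $\Omega=\{h\le\varepsilon\}$ is a compact smooth manifold with boundary, and $P\subset\Omega^\circ\subset\Omega\subset W$.

Along a maximal trajectory of $\xi$, the function $f_0$ increases at rate at least one. Hence the trajectory has a bounded time interval and leaves every compact subset of $U$ at both ends. It follows that $f_0$ takes all values in $(0,2\varepsilon)$ along it. The trajectory thus crosses $\operatorname{bd}\Omega$ exactly once, and does so transversally.

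Sliding along trajectories gives deformation retractions of $W$ onto $\Omega$ and of $U$ onto $\operatorname{bd}\Omega$. So $\Omega$ is contractible and its boundary is simply connected.

*Step 3: Away from $P$.* Let $B=\{x\mid\|x\|\le R\}$ contain $\Omega$ in its interior, and put $X=B\setminus\Omega^\circ$. The manifold $X$ is connected because $B$ and $\operatorname{bd}\Omega$ are connected. Van Kampen's theorem for $B=\Omega\cup X$ shows that $X$ is simply connected. Excision gives $H_*(X,\operatorname{bd}\Omega)=H_*(B,\Omega)=0$.

By Theorem 4, there is a smooth function $\varphi:X\to[0,1]$ without critical points, with $\varphi^{-1}(0)=\operatorname{bd}\Omega$ and $\varphi^{-1}(1)=\operatorname{bd}B$. Extend it smoothly to $\mathbb R^n$ so that it is negative on $\Omega^\circ$.

On $\operatorname{bd}\Omega$, the gradient of $\varphi$ is a positive multiple of $\nabla h$. Hence, for a small $\delta\in(0,1/2)$, the compact set
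$$T=\{x\in B\mid|\varphi(x)|\le2\delta\}$$
lies in $U$, and $\langle\nabla\varphi,\xi\rangle>0$ on $T$. On $\operatorname{bd}B$, the gradient is a positive multiple of $x$. Hence there is $R'\in(0,R)$ such that $\varphi>2\delta$ and $\langle\nabla\varphi(x),x\rangle>0$ on
$$T'=\{x\mid R'\le\|x\|\le R\}.$$

By Lemma 4 and compactness, there is a network function $f_1$ with $|f_1-\varphi|<\delta$ on $B$ whose formal gradients satisfy
$$g\ne0\ \text{ on }X\cup T,\qquad \langle g,\xi(x)\rangle>0\ \text{ on }T,\qquad \langle g,x\rangle>0\ \text{ on }T'.$$

Next, choose a polytope in $B^\circ$ containing the ball of radius $R'$ about the origin. Its gauge $\nu$ is a maximum of finitely many linear forms. Put $f_2=\nu-1$. Then $f_2\le0$ for $\|x\|\le R'$, while $f_2(x)\ge c\|x\|$ for $\|x\|\ge R$ and some $c>0$. Its formal gradients satisfy $\langle g,x\rangle=\nu(x)$.

*Step 4: The maximum.* Choose $\Lambda_1$ with $\Lambda_1\delta>\max_Bf_0$. Since network functions grow at most linearly, we can choose $\Lambda_2>0$ such that $\Lambda_2f_2>\max\{f_0,\Lambda_1f_1\}$ for $\|x\|\ge R$. Define
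$$f=\max\{f_0,\Lambda_1f_1,\Lambda_2f_2\}.$$
This function is nonnegative and coercive, and it satisfies (c). On $P$ we have $\varphi<-2\delta$, because $P\subset\Omega^\circ$ and $P\cap T=\emptyset$. Thus $f_1<0$ and $f_2\le0$ on $P$. Since $f\ge f_0$, part (a) follows.

For (b), it remains to consider a formal gradient $g$ at $x\in B\setminus P$. Every active term is positive at $x$.

*Case 1: $f_0$ is active.* The choice of $\Lambda_1$ gives $\varphi(x)\le2\delta$. Hence $x\in U$, and $\Lambda_2f_2$ is inactive. If $\Lambda_1f_1$ is also active, then $\varphi(x)>-\delta$, so $x\in T$. In either event, $\langle g,\xi(x)\rangle>0$.

*Case 2: $\Lambda_2f_2$ is active.* Then $x\in T'$ and $f_0$ is inactive, so $\langle g,x\rangle>0$.

*Case 3: only $\Lambda_1f_1$ is active.* Then $\varphi(x)>-\delta$, so $x\in X\cup T$ and $g\ne0$. ∎

### 3.3 Realization by Linear Complementarity Problems

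Let $f\ge0$ be a network function. By appending a row that computes $f^+$, we may assume that $f(x)=u_p(x,0)$. This does not change the formal gradients at points where $f>0$.

For a matrix $D$ compatible with $z(x,\eta)$, define $\lambda$ and $g$ by
$$\lambda=D(L^\top\lambda+e_p),\qquad g=E^\top\lambda,\tag{3}$$
where $e_p$ is the last unit vector. The system for $\lambda$ is triangular, so it has a unique solution. Both $\lambda$ and $g$ are bounded independently of $D$. From $u=(I-DL)^{-1}D(Ex+b+\eta)$, we obtain
$$u_p(x,\eta)=\langle g,x\rangle+\langle\lambda,b+\eta\rangle.\tag{4}$$
For $\eta=0$, the vector $g$ is the formal gradient associated with $D$.

For a parameter $t\ge1$, consider the LCP in $(x,y,u)\in\mathbb R^n_+\times\mathbb R^n_+\times\mathbb R^p_+$ with the mapping
$$F_t(x,y,u)=\begin{bmatrix}x+\mathbf 1-y-u_p\mathbf 1\\ t\,(y-x-\mathbf 1)\\ t\,(u-Ex-Lu-b)\end{bmatrix}.\tag{5}$$
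Every diagonal entry of its matrix $M$ is $1$ or $t$.

**Lemma 6.** *Let $f(x)=u_p(x,0)$ be coercive.*

*(a) For every $t\ge1$, the LCP (5) has a norm coercive normal mapping, and its solution set is*
$$\{(x,x+\mathbf 1,u(x,0))\mid x\ge0,\ f(x)=0\}.$$

*(b) Assume that at every $x\ge0$ with $f(x)>0$, no formal gradient satisfies both $g\ge0$ and $\langle g,x\rangle=0$. Then the LCP satisfies (S) for all sufficiently large $t$.*

*Proof.* (a) The first block of $F_t$ plus $1/t$ times the second block equals $-u_p\mathbf 1$. At a solution, both blocks and $u_p$ are nonnegative, so all three vanish. Complementarity in the third block is equivalent to $u=u(x,0)$. Conversely, these relations give a solution.

Now let $v=(v^x,v^y,v^u)$ be arbitrary, and put
$$(x,y,u)=v^+,\qquad r=(r^x,r^y,r^u)=\Phi(v)=F_t(v^+)-v^-,\qquad \eta=r^u/t.$$
Then $Ex+Lu+b+\eta=u-(v^u)^-/t$. Therefore $u=u(x,\eta)$, and $z(x,\eta)$ has the same signs as $v^u$. Moreover,
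$$r^x+r^y/t=-u_p\mathbf 1-(v^x)^--(v^y)^-/t.\tag{6}$$

Suppose that $r$ stays bounded. Then $\eta$ is bounded, and (6) bounds $u_p$ and $(v^y)^-$. Since $u$ is Lipschitz in $\eta$, the value $f(x)$ is bounded. Thus $x$ and $u$ are bounded, and the formula for $r^y$ bounds $y$. Finally, $v^-=F_t(v^+)-r$ is bounded. This proves norm coercivity.

(b) Suppose that $r\ne0$ and $J^\top r=0$ for some $J\in\partial\Phi(v)$. The constants $C_1,C_2$ below depend only on $(E,L,b)$.

*Step 1: The stationarity equations.* By (1), we have $J=M\Delta+I-\Delta$ with $\Delta$ compatible with $v$. Hence
$$\Delta M^\top r+(I-\Delta)r=0.$$
With $\rho=-\langle\mathbf 1,r^x\rangle$, the three blocks of $M^\top r$ are
$$r^x-tr^y-tE^\top r^u,\qquad tr^y-r^x,\qquad t(I-L^\top)r^u+\rho e_p.$$

Let $\alpha_i$ be the diagonal entries of $\Delta$ in the $x$-block. To the entries in the other two blocks, apply the function $\alpha\mapsto t\alpha/(t\alpha+1-\alpha)$, which maps $[0,1]$ to itself and fixes both endpoints. Call the results $\beta_i$ in the $y$-block and $D_{kk}$ in the $u$-block. Then $D$ is compatible with $z(x,\eta)$, and the equations of the $u$-block read
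$$tr^u=D(L^\top tr^u-\rho e_p).$$
With $\lambda$ and $g$ as in (3), the full system becomes
$$tr^y_i=\beta_ir^x_i,\qquad tr^u=-\rho\lambda,\qquad \alpha_i\rho g_i=-(1-\alpha_i\beta_i)r^x_i.\tag{7}$$

*Step 2: Estimates.* If $v_i^y<0$, then $\beta_i=0$, so $r_i^y=0$. This is impossible, because in that case $r_i^y=-t(x_i+1)-(v_i^y)^-<0$. Hence $v^y\ge0$, and (6) gives
$$(1+\beta_i/t^2)\,r_i^x=-u_p-(v_i^x)^-.$$
If $v_i^x<0$, then $\alpha_i=0$, so (7) gives $r_i^x=0$, contradicting the last equality. Thus $v^x\ge0$ and $r_i^x=-u_p/(1+\beta_i/t^2)$.

If $u_p=0$, then (7) gives $r=0$. Therefore
$$u_p>0,\qquad 0<\rho\le nu_p,\qquad \|\eta\|=\rho\|\lambda\|/t^2\le C_1u_p/t^2.\tag{8}$$
Since $r_i^x<0$, the last equation in (7) forces $\alpha_i>0$ and $g_i\ge0$. It also gives $g_i=0$ unless $x_i=0$ or $y_i=0$. If $y_i=0$, then $r_i^y=-t(x_i+1)$, and the first equation in (7) yields
$$x_i+1\le u_p/t^2.\tag{9}$$

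By (4), (8) and (9), we have $u_p\le C_2+C_2u_p/t^2$. For $t^2>2C_2$, it follows that $u_p\le2C_2$, and then (9) cannot hold. So, for these $t$,
$$u_p\le2C_2,\qquad g\ge0,\qquad\langle g,x\rangle=0.\tag{10}$$

*Step 3: Passing to the limit.* Suppose that such points $v^{(k)}$ exist for a sequence $t_k\to\infty$ with $t_k^2>2C_2$. Pass to a subsequence on which every coordinate of $v^{(k)}$ has a fixed sign in $\{-,0,+\}$.

Let $D,\lambda,g$ be the objects obtained for the first member of this subsequence. The matrix $D$ is compatible with every $z(x^{(k)},\eta^{(k)})$. Also, $\langle g,x^{(k)}\rangle=0$ for every $k$, since the vectors $x^{(k)}$ have the same support. Thus (4) gives
$$u_p^{(k)}=\langle\lambda,b\rangle+\langle\lambda,\eta^{(k)}\rangle,$$
where $\eta^{(k)}\to0$ by (8) and (10).

If $\langle\lambda,b\rangle\le0$, then $0<u_p^{(k)}\le C_1\|\lambda\|u_p^{(k)}/t_k^2$, which fails for large $k$. Hence $\langle\lambda,b\rangle>0$.

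By coercivity of $f$, the sequence $x^{(k)}$ has a limit point $\bar x\ge0$. At this point, $f(\bar x)=\langle\lambda,b\rangle>0$, and $D$ is compatible with $z(\bar x,0)$. So $g$ is a formal gradient at $\bar x$ with $g\ge0$ and $\langle g,\bar x\rangle=0$. This contradicts the assumption. ∎

We can now prove the converse of Theorem 3.

**Theorem 5.** *Every contractible finite complex is represented by an LCP that satisfies (S) and whose matrix has a positive diagonal. The LCP can be chosen so that some arbitrarily small changes of its constant vector make it infeasible.*

*Proof.* Append zero coordinates to the complex $P$ until Lemma 5 applies. Let $\tilde f$ and $R$ be given by that lemma, and put $f(x)=\tilde f(x-R\mathbf 1)$. The zero set of $f$ is $P+R\mathbf 1\subset\mathbb R^n_+$.

Suppose that a formal gradient at a point $x\ge0$ with $f(x)>0$ satisfies $g\ge0$ and $\langle g,x\rangle=0$. By Lemma 5(b), $g\ne0$, so some coordinate of $x$ is zero. Then $\|x-R\mathbf 1\|\ge R$, and Lemma 5(c) gives the contradiction
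$$0<\langle g,x-R\mathbf 1\rangle=-R\langle g,\mathbf 1\rangle<0.$$

Hence Lemma 6 applies. For large $t$, the LCP (5) satisfies (S), and $(x,y,u)\mapsto x-R\mathbf 1$ maps its solution set bijectively onto $P$.

Finally, subtract any $\varepsilon>0$ from the first component of $F_t$. This component plus $1/t$ times the first component of the second block equals $-u_p-\varepsilon<0$. The perturbed LCP is therefore infeasible. ∎

### 3.4 A Lower Bound on the Size of a Representation

The proof of Theorem 5 gives no estimate for the number of variables. We show next that no computable estimate exists, for this or any other construction.

A *polynomial VI* has a polyhedral set $K$ and a polynomial mapping $F$, with arbitrary real coefficients. Its *size* is the maximum of the dimension, the number of inequalities describing $K$, and the degree of $F$.

We use two classical facts. The first-order theory of the real ordered field is decidable [19]. Contractibility of a finite simplicial complex is undecidable, as a consequence of Novikov's theorem [20]; see the appendix of [18].

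**Theorem 6.** *Let $\mu(s)$ be the least integer such that every contractible subcomplex of the standard simplex with $s$ vertices is represented by a polynomial VI of size at most $\mu(s)$ satisfying (S). Then $\mu(s)$ is finite for every $s$, but $\mu$ has no computable upper bound.*

*Proof.* There are finitely many subcomplexes for each $s$, so finiteness follows from Theorem 5.

Given a subcomplex $P$ and an integer $k$, consider the assertion that some polynomial VI of size at most $k$ satisfies (S) and represents $P$. This assertion can be written effectively as a first-order sentence over the reals. Indeed, there are finitely many choices of dimension, degree and number of inequalities, and we quantify over the coefficients of $K$, $F$ and the affine mapping. Projections, derivatives, limits, coercivity and bijectivity are first-order expressible. By Carathéodory's theorem, so is the convex hull defining $\partial\Phi$. The assertion is therefore decidable.

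Suppose that $\mu\le\kappa$ for a computable function $\kappa$. Given a simplicial complex with $s$ vertices, realize it in the standard simplex and decide the assertion for $k=\kappa(s)$. If the complex is contractible, the assertion holds by the definition of $\mu$. If the assertion holds, the complex is contractible by Theorem 3. This would decide contractibility, a contradiction. ∎

**Remark.** The cost comes from excluding stationary points. For a subcomplex with $k$ simplices, Lemma 6(a) applied to $f_0=\min_jd_j$ gives a representing LCP with a norm coercive normal mapping and only $O(sk)$ variables.

### 3.5 Solution Sets under the Maximal Rank Condition

We start with a standard covering argument; compare [15].

**Lemma 7.** *If $m\ge3$ and (R) holds, then every nonzero vector has exactly one preimage under $\Phi$.*

*Proof.* By Clarke's inverse function theorem [6], the mapping
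$$\Phi:\mathbb R^m\setminus Z\to\mathbb R^m\setminus\{0\}$$
is a local homeomorphism. It is proper by coercivity, so it is a covering. Since $\mathbb R^m\setminus\{0\}$ is simply connected, each component of $\mathbb R^m\setminus Z$ is mapped homeomorphically onto it. In particular, each component is unbounded. The complement of the compact set $Z$ has only one unbounded component. ∎

The idea of the next proof is that a non-isolated boundary solution accounts for an entire half-space of directions in the range of $\Phi$. By Lemma 7, there is room for only two such solutions.

**Theorem 7.** *Let $m\ge3$, let $K\subseteq\mathbb R^m$ be polyhedral, let $F$ be continuously differentiable on $K$, and let (R) hold.*

*(a) At most two solutions lie on $\operatorname{bd}K$. If there is more than one solution, then $K^\circ\ne\emptyset$ and* SOL$(K,F)=\{x\in K\mid F(x)=0\}$.

*(b) If $F$ is real analytic, then the solution set is a point, or an arc that meets $\operatorname{bd}K$ exactly at its two endpoints.*

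*(c) If $F$ is affine, then the solution is unique.*

*Proof.* We may assume that there is more than one solution.

(a) *Step 1: The mapping $F$ vanishes on the solution set.* The boundary of $K$ is a finite union of faces, each having a nonzero vector $a$ that is normal to $K$ at all of its points. When $K^\circ=\emptyset$, the set $K$ itself is such a face.

If a solution $x$ lies in one of these faces, then $a-F(x)\in N_K(x)$, and therefore
$$\Pi_K[x-F(x)+a]=x,\qquad \Phi(x-F(x)+a)=a.$$
By Lemma 7, the face contains at most one solution. So there are finitely many boundary solutions.

The solution set is connected by Lemma 2, and thus has no isolated points. Every boundary solution is consequently a limit of interior solutions. Since $F$ vanishes at interior solutions, the second claim in (a) follows.

*Step 2: Linearization at a boundary solution.* Fix a solution $x\in\operatorname{bd}K$. It is a non-isolated zero of $F$, so $A=\nabla F(x)$ is singular. Let $C\ne\mathbb R^m$ be the tangent cone of $K$ at $x$, and define
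$$\Psi(w)=w-\Pi_C[w]+A\Pi_C[w].$$
Since $K$ is polyhedral, $\Pi_K[x+w]=x+\Pi_C[w]$ for small $w$. Hence
$$\varepsilon^{-1}\Phi(x+\varepsilon w)\to\Psi(w)\qquad\text{as }\varepsilon\downarrow0,\tag{11}$$
uniformly on bounded sets.

We claim that $\Psi$ is a local homeomorphism at every $w\notin C$. The space is covered by the finitely many full-dimensional polyhedral cones $G+N_G$, where $G$ is a nonempty face of $C$ and $N_G$ is its normal cone. On $G+N_G$, the mapping $\Pi_C$ equals the orthogonal projector $V_G$ onto the span of $G$ [9, 16]. Therefore $\partial\Psi(w)$ is the convex hull of the matrices
$$J_G=I-V_G+AV_G\qquad\text{with }w\in G+N_G.$$

Put $a=w-\Pi_C[w]\ne0$. For each of these faces, $a\in N_G\subseteq G+N_G$. Fix a small $\varepsilon>0$. Approaching $x+\varepsilon a$ through the interior of $x+G+N_G$ shows that $J_G\in\partial\Phi(x+\varepsilon a)$. Thus
$$\partial\Psi(w)\subseteq\partial\Phi(x+\varepsilon a).$$
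Since $\Phi(x+\varepsilon a)=\varepsilon a\ne0$, condition (R) and Clarke's inverse function theorem prove the claim.

*Step 3: A half-space in the range.* Let $H$ be a hyperplane through the origin containing the range of $A$. Then $\Psi(C)\subseteq H$. By Step 2, the set
$$\Psi(\mathbb R^m)\setminus H=\Psi(\mathbb R^m\setminus C)\setminus H$$
is nonempty and open. It is also closed relative to $\mathbb R^m\setminus H$, because $\Psi(\mathbb R^m)$ is a finite union of polyhedral cones. It therefore contains one of the two open half-spaces bounded by $H$. Denote this half-space by $S_x$.

Let $q\in S_x$. By Step 2, $\Psi$ has a continuous right inverse $\omega$ on a closed ball $B$ centered at $q$. By (11), for every sufficiently small $\varepsilon>0$, the mapping
$$\zeta\mapsto q+\zeta-\varepsilon^{-1}\Phi(x+\varepsilon\omega(\zeta))$$
sends $B$ into itself. Brouwer's fixed point theorem now gives a preimage of $\varepsilon q$ under $\Phi$ within distance $O(\varepsilon)$ of $x$.

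*Step 4: Counting.* Suppose that distinct boundary solutions $x$ and $x'$ have a common vector $q\in S_x\cap S_{x'}$. Then $\varepsilon q\ne0$ has two distinct preimages for small $\varepsilon$, contradicting Lemma 7. So the half-spaces $S_x$ are pairwise disjoint. Two open half-spaces bounded by hyperplanes through the origin are disjoint only if they are opposite. There are thus at most two boundary solutions.

(b) By Theorem 3, part (a) and Lemma 3, the solution set is a finite tree whose leaves lie on $\operatorname{bd}K$. By (a), it has at most two leaves. It is therefore an arc, and its endpoints are its only boundary points.

(c) By (a), $F$ has two distinct zeros, so its matrix is singular. Since $\Phi=F$ on $K^\circ$, condition (R) forces $F=0$ on $K^\circ$. Then SOL$(K,F)=K$ is compact and has nonempty interior. It has infinitely many boundary points, contradicting (a). ∎

Example 2 below shows that arcs occur. The next example shows that part (b) needs both analyticity and a polyhedral set.

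**Example 1.** *A smooth mapping.* Let $K=\mathbb R^m$ and $F(x)=\phi(\|x\|^2)x$, where $\phi$ is smooth, $\phi=0$ on $(-\infty,1]$, and $\phi'>0$ on $(1,\infty)$. This mapping is norm coercive, and its Jacobian $\phi I+2\phi'xx^\top$ is positive definite outside the unit ball. Thus (R) holds, while the solution set is the closed unit ball.

*A non-polyhedral set.* Let $K$ be the closed unit ball, write $x=(x',x_m)$, and let
$$F=\nabla\psi,\qquad \psi(x)=x_m^2/s(x),\qquad s(x)=2-\|x'\|^2.$$
The mapping $F$ is analytic on $K$, and
$$\langle w,\nabla F(x)w\rangle=\frac2s\Big(w_m+\frac{2x_m\langle x',w'\rangle}{s}\Big)^2+\frac{2x_m^2}{s^2}\|w'\|^2.$$
So $\nabla F$ is positive semidefinite, and it is positive definite where $x_m\ne0$. The solution set consists of the minimizers of $\psi$, which form the disc $K\cap\{x_m=0\}$.

The normal mapping is norm coercive because $K$ is compact. To check the rank, let $\Phi(v)\ne0$, and suppose that $(I-V+AV)w=0$ for a matrix as in (1), with $A=\nabla F(\Pi_K[v])$. Here $V$ is symmetric with eigenvalues in $[0,1]$. Taking the inner product with $Vw$ gives
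$$\langle w,V(I-V)w\rangle+\langle Vw,AVw\rangle=0,\tag{12}$$
so both terms vanish. If $v\notin K$, then $I-V$ is positive definite. If $v\in K$, then $v_m\ne0$, so $A$ is positive definite. In both cases $Vw=0$, and hence $w=0$. Thus (R) holds. ∎

## 4 Implications for Equilibrium Sets of Games

Consider a game in which player $i$ minimizes a cost $c_i(x_i,x_{-i})$ over a polyhedral set $K_i$. Let $K=K_1\times\cdots\times K_N\subseteq\mathbb R^m$ and $F=(\nabla_1c_1,\dots,\nabla_Nc_N)$. In the terminology of [1], the solutions of VI$(K,F)$ are the quasi-Nash equilibria. They coincide with the Nash equilibria when each cost is convex in the player's own action [9, Proposition 1.4.2].

We first construct a game that satisfies (R) and has an arc of equilibria.

**Example 2.** Let $m\ge3$ players have the action set $[0,1]$. Write $\bar x=\frac1m\sum_ix_i$ and $Qx=x-\bar x\mathbf 1$, and define
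$$F(x)=Qx+\frac{\bar x\,\|Qx\|^2}{2m}\mathbf 1,\qquad c_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds.$$
For $x\in K$ and $w\in\mathbb R^m$, put $a=\|Qw\|$ and $b=|\bar w|\,\|Qx\|$. Then
$$\langle w,\nabla F(x)w\rangle=a^2+\tfrac12b^2+\bar x\bar w\langle Qx,Qw\rangle\ge\tfrac12a^2+\tfrac12(a-b)^2.\tag{13}$$
Taking $w=e_i$ shows that $c_i$ is strongly convex in $x_i$, with constant $(1-1/m)/2$.

*The equilibria.* The mapping $F$ vanishes on the diagonal of the cube. At any other point $x\in K$, we have $\langle F(x),\bar x\mathbf 1-x\rangle=-\|Qx\|^2<0$. The Nash equilibria are therefore exactly the points of the diagonal.

*Condition (R).* Norm coercivity follows from compactness of $K$. Let $\Phi(v)\ne0$, put $x=\Pi_K[v]$, and let $w$ be in the kernel of a matrix as in (1). Here $V$ is diagonal with entries in $[0,1]$.

By (12) and (13), $Vw$ is a multiple of $\mathbf 1$, and it is zero unless $Qx=0$. If $Qx=0$, then $\Phi(v)=v-x\ne0$, so some coordinate $v_i$ lies outside $[0,1]$. Then $V_{ii}=0$, which again gives $Vw=0$. Hence $w=0$. ∎

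**Theorem 8.** *Consider games with polyhedral action sets and real analytic costs.*

*(a) Under (S), the set of quasi-Nash equilibria is homeomorphic to a contractible finite complex. Conversely, every contractible finite complex is homeomorphic to the Nash equilibrium set of a game satisfying (S), with action sets $[0,\infty)$ and quadratic costs that are strongly convex in the players' own actions.*

*(b) Under (R), with total dimension $m\ge3$, the set of quasi-Nash equilibria is a point or an arc. For every $m\ge3$, both cases occur as Nash equilibrium sets of games satisfying (R), with action sets $[0,1]$ and polynomial costs that are strongly convex in the players' own actions.*

*Proof.* The restrictions follow from Theorems 3 and 7. For the converse in (a), let $F(x)=Mx+q$ be the mapping given by Theorem 5, and set
$$c_i(x)=\tfrac12M_{ii}x_i^2+x_i\Big(q_i+\sum_{j\ne i}M_{ij}x_j\Big).$$
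The game mapping is $F$, and $M_{ii}>0$ for every $i$.

In (b), Example 2 gives an arc. The costs $c_i(x)=x_i^2/2$ give a point, and their normal mapping is the identity. ∎

The games constructed in (a) have the same form as the two-player game in [1, Example 2], which has a unique equilibrium. With more players, the same existence theorem covers games whose equilibria form a tripod, a disc or a dunce hat. By (b), the maximal rank theorem covers none of these shapes when $m\ge3$. By (a), neither theorem covers a circle of equilibria in this class of games.

## 5 Conclusions

For polyhedral sets and analytic mappings, we have identified the homeomorphism types of the solution sets covered by the two existence theorems of [1]. The stationarity condition allows exactly the contractible finite complexes. All of them are represented by LCPs, and the size of such representations has no computable bound. In dimension at least three, the maximal rank condition allows exactly points and arcs.

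Two questions are not settled here. The proof of Theorem 7 does not cover $m=2$, where the covering argument of Lemma 7 fails. Also, the LCPs in Theorem 5 can lose their solutions under small perturbations, and we do not know whether every contractible complex still occurs under (S) when solvability must persist.
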